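# Identification in the dynamic stochastic block model without rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a dynamic stochastic block model with $Q$ node states and $T$ time points is identified from $40\,Q^2T$ nodes, up to unavoidable relabelings, as soon as all states have positive probability and no two states have the same connectivity profile. The edge states are arbitrary, and no linear independence, rank or genericity condition is required. The order $Q^2T$ is optimal already for binary edges, so that in the worst case a longer observation period calls for more nodes. For strictly positive transition matrices the optimal order is $Q^2$, and for pairwise distinct group proportions it is $Q$. The results cover the affiliation model.

*Key words: affiliation model, dynamic random graph, identifiability, label swapping, stochastic block model*

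## 1 Introduction

Stochastic block models (SBMs) describe a network through latent states of its nodes. Identification in the static model was studied by Allman et al. (2009, 2011). Celisse et al. (2012) need $2Q$ nodes if the $Q$ groups have distinct expected degrees, and Jochmans (2024) obtains nonparametric identification from networks of fixed size under a rank condition. For binary edges no such condition is necessary: improving on Lovász and Sós (2008), Grzesik et al. (2023) show that $4Q^2-Q$ nodes determine every static model whose connectivity matrix has distinct rows.

In the dynamic SBM of Matias and Miele (2017) the node states follow Markov chains. These authors prove generic identification for binary edges, and identification for parametric edge distributions with distinct parameters. The main nonparametric result is Theorem 1 of Becker and Holzmann (2018). It gives identification from nine nodes if the $\binom{Q+1}{2}$ edge distributions are linearly independent at every time point, and if a second assumption, such as distinct group proportions, aligns the labels over time. Linear independence excludes binary edges as well as any tie between edge distributions. Their result for few edge states requires two other rank conditions and also excludes ties, and they leave the affiliation model open. The static results do not close this gap, since they do not determine how the transition matrices are positioned relative to the symmetries of the individual snapshots.

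In this note we remove linear independence and determine, up to constants, how many nodes are then required. Section 2 describes the model, and Section 3 contains the results. Theorem 1 gives identification under the sole assumptions of distinct connectivity profiles and positive group proportions. Theorem 2 provides matching lower bounds. Theorem 4 shows that $14Q$ nodes suffice if the group proportions are distinct, and Corollary 5 deals with global label swapping. Section 4 concludes, and the proofs are collected in Section 5.

We write $[Q]=\{1,\dots,Q\}$ and assume $Q\ge2$ throughout. Permutations of $[Q]$ act on vectors of states entry by entry. A matrix is called positive if all its entries are strictly positive.

## 2 The dynamic stochastic block model

The nodes $i\in[n]$ carry independent copies $(Z_i^t)_{t\in[T]}$ of a Markov chain on $[Q]$. The chain has initial distribution $\pi^1$ and transition matrix $\rho^t$ from time $t-1$ to time $t$. Its distribution at time $t$ is denoted by $\pi^t$.

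We observe edge variables $X^t_{ij}=X^t_{ji}$, $i\ne j$, with values in a measurable set $\mathcal X\subseteq\mathbb R^s$. Given all node states they are independent, and $X_{ij}^t$ has distribution $\mu^t_{ql}=\mu^t_{lq}$ if $Z_i^t=q$ and $Z_j^t=l$. An atom at $0$, which represents absent edges, is regarded as part of $\mu_{ql}^t$. For binary edges we write $p_{ql}^t=\mu^t_{ql}(\{1\})$.

The class of all parameters $\vartheta=(\pi^1,(\rho^t),(\mu^t_{ql}))$, without any restriction, is denoted by $\mathcal M(n,Q,T,\mathcal X)$. A parameter is *stationary* if $\rho^t=\rho$ and $\pi^t=\pi$ do not depend on $t$.

## 3 Identification

We call $\vartheta$ and $\tilde\vartheta$ *equivalent* if there are permutations $\sigma_1,\dots,\sigma_T$ of $[Q]$ such that, for all $q,l,t$,
$$
\tilde\pi^1_{\sigma_1(q)}=\pi^1_q,\qquad \tilde\rho^t_{\sigma_{t-1}(q)\sigma_t(l)}=\rho^t_{ql},\qquad \tilde\mu^t_{\sigma_t(q)\sigma_t(l)}=\mu^t_{ql}. \tag{1}
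$$
Equivalent parameters give the same distribution of the observations for every $n$. We say that $\vartheta$ is *identified* if every $\tilde\vartheta\in\mathcal M(n,Q,T,\mathcal X)$ which gives the same distribution is equivalent to it. This is stronger than identification of each snapshot, because the same permutations must also match the transition matrices.

### 3.1 General nonparametric models

**Theorem 1.** *Suppose that for every $t\in[T]$,*

*a. the profiles $(\mu^t_{q1},\dots,\mu^t_{qQ})$, $q\in[Q]$, are pairwise distinct,*

*b. $\pi_q^t>0$ for all $q\in[Q]$.*

*Then $\vartheta$ is identified if $n\ge40\,Q^2T$. More generally, if $\gamma\ge1$ is such that every product of $\gamma$ consecutive transition matrices is positive, a condition which is void for $\gamma=T$, then $\vartheta$ is identified if*
$$
n\ \ge\ 40\,Q^2\min\{T,\gamma+1\}.
$$

The proof has three parts. A group of $8Q^2$ reference nodes allows us to read the states of the remaining nodes at one time point, up to a symmetry of that snapshot. The remaining nodes then follow a mixture over relabeled Markov chains, which may have $(Q!)^T$ components. The main part is an interpolation lemma, by which a polynomial of degree $32Q^2$ singles out one relabeling of a transition matrix. Finally, these polynomials are combined backwards in time to show that the components of the mixture are linearly independent.

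**Remark 1** (*The assumptions*). They concern only the true parameter. Neither can be omitted. The edge distributions of a state of probability zero are arbitrary, and if the states are independent over time, mass can be moved freely between two states with equal profiles. ⋄

**Remark 2** (*The number of states*). A model with fewer than $Q$ states belongs to $\mathcal M(n,Q,T,\mathcal X)$ after adding states of probability zero. It therefore cannot give the same distribution as a parameter covered by Theorem 1. ⋄

### 3.2 Optimality of the number of nodes

One might expect that the factor $T$ could be removed by treating consecutive pairs of time points separately. The next result shows that this is impossible.

**Theorem 2.** *Let $T\ge2$, let $p\ge1$ be odd and set $m=p(p+2)$. In each of the following cases there is a parameter with binary edges and a time-homogeneous chain which satisfies assumptions a. and b. but is not identified.*

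*(i) $Q\ge4p+6$ and $n<m(T-1)$.*

*(ii) $Q\ge4p+4+\ell$ for some $\ell\ge1$, and $n<m\min\{T-1,\ell+2\}$. Here the chain is stationary and $\rho$ has a positive $(2\ell+2)$-th power.*

*(iii) $Q\ge4p+5$ and $n<m$. Here the chain is stationary and $\rho$ is positive.*

In these examples a sign has to be carried from the first snapshot to a later one. It passes from one time point to the next only if at least $m$ nodes make a particular kind of transition simultaneously, and each node can make this transition only once during the relevant period.

**Corollary 3.** *Let $T\ge2$, and let $n^*(Q,T)$ be the least number of nodes for which every parameter satisfying a. and b. is identified. If $\mathcal X$ has at least two points, then as $Q\to\infty$, uniformly in $T$,*
$$
\big(\tfrac1{16}-o(1)\big)\,Q^2(T-1)\ \le\ n^*(Q,T)\ \le\ 40\,Q^2T.
$$
*For stationary ergodic parameters and $T\le Q$, the corresponding number is also of order $Q^2T$. For stationary parameters such that $\rho$ has a positive $\gamma$-th power, where $\gamma\le Q$, it is of order $Q^2\min\{T,\gamma\}$ for all $T\ge2$.*

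The upper bounds come from Theorem 1. For the lower bounds take the largest admissible $p$ in Theorem 2. Use (i) for the first statement and (ii) with $\ell=\lfloor Q/2\rfloor$ for the second. For the third use (ii) with $\ell=\lfloor\gamma/2\rfloor-1$ if $\gamma\ge4$, and (iii) otherwise.

### 3.3 Models with distinguishable labels

The alignment assumption of Becker and Holzmann (2018) recognizes a state by its proportion or by its within-group edge distribution. Either feature reduces the number of nodes substantially, even without linear independence.

**Theorem 4.** *Under assumptions a. and b., the parameter is identified for every $T$ in each of the following cases.*

*(i) For every $t$ the entries of $\pi^t$ are pairwise distinct, and $n\ge14Q$.*

*(ii) For every $t$ the distributions $\mu^t_{11},\dots,\mu^t_{QQ}$ are pairwise distinct, and $n\ge(4\lceil\log_2Q\rceil+14)Q$.*

*In neither case can the bound be replaced by a number smaller than $2Q$.*

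No condition on expected degrees is involved. Thus, already for $T=1$ and within the class of $Q$-state models, (i) replaces the quadratic bound of Grzesik et al. (2023) by a linear one when the proportions are distinct.

**Corollary 5.** *Let $\vartheta$ and $\tilde\vartheta$ be stationary and give the same distribution, and suppose that Theorem 1 or Theorem 4 applies to $\vartheta$. Then (1) holds with $\sigma_1=\dots=\sigma_T$ under any of the following conditions.*

- *The entries of $\pi$ are pairwise distinct.*
- *For both parameters, the within-group distributions are pairwise distinct and do not depend on $t$.*
- *For both parameters, each row of the transition matrix has its strict maximum on the diagonal.*

In the first two cases the identity $\tilde\pi_{\sigma_t(q)}=\pi_q$, respectively $\tilde\mu_{\sigma_t(q)\sigma_t(q)}=\mu_{qq}$, determines $\sigma_t$. In the third, row $\sigma_{t-1}(q)$ of $\tilde\rho$ has its maximum in column $\sigma_t(q)$, so that $\sigma_t=\sigma_{t-1}$.

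**Remark 3** (*The affiliation model*). Let $\mu^t_{qq}=\mu^t_{\rm in}$ and $\mu^t_{ql}=\mu^t_{\rm out}\ne\mu^t_{\rm in}$ for $q\ne l$. Then assumption a. holds. The first and third conditions of Corollary 5 therefore give identification up to global label swapping, which answers the question in the concluding section of Becker and Holzmann (2018). Ergodicity alone does not suffice for this: for $Q=2$, the symmetric transition matrices with diagonal entries $0.7$ and $0.3$ give equivalent parameters. ⋄

**Remark 4** (*Linearly independent edge distributions*). If the $\mu_{ql}^t$, $q\le l$, are linearly independent for every $t$ and b. holds, then four nodes suffice instead of nine. We record this for completeness. The underlying static idea, which uses a star and a path, is that of Jochmans (2024). ⋄

## 4 Concluding remarks

Linear independence is not needed for identification in the dynamic SBM, and affects only the required size of the network. This size is constant under linear independence, of order $Q$ for distinct group proportions, and of order $Q^2T$ in general.

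One range remains open. For a stationary ergodic chain we may take $\gamma=(Q-1)^2+1$ (Wielandt, 1950), so that $40\,Q^4$ nodes suffice for every $T$, while Theorem 2 gives a lower bound of order $Q^3$ for $T\ge Q$. We have not determined the exact order for stationary chains when both $T$ and $\gamma$ are much larger than $Q$. The constants have not been optimized, and we do not address the stability of estimation.

## 5 Proofs

In Sections 5.1 and 5.3, $\vartheta$ satisfies a. and b., and $\tilde\vartheta$ is an arbitrary parameter which gives the same distribution.

Choose a bounded measurable $h:\mathcal X\to\mathbb R$ whose integral separates any two different measures among the $\mu^t_{ql}$ and $\tilde\mu^t_{ql}$. Such a function exists because a real vector space is not a finite union of proper subspaces. Set
$$
W^t(q,l)=\int h\,d\mu^t_{ql},\qquad \tilde W^t(q,l)=\int h\,d\tilde\mu^t_{ql}.
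$$
By a., the rows of $W^t$ are distinct.

Let $P$ be a polynomial in variables $x_{ij}=x_{ji}$ indexed by the edges. For a symmetric matrix $V$ and node states $z$, let $P[V,z]$ be its value at $x_{ij}=V(z_i,z_j)$. If $P$ is *multilinear*, that is, of degree at most one in each variable, then conditional independence gives
$$
\mathbb E_\vartheta\big[P\big((h(X^t_{ij}))_{ij}\big)\,\big|\,Z\big]=P[W^t,Z^t]. \tag{2}
$$
The same holds under $\tilde\vartheta$ with $\tilde W^t$.

### 5.1 Proof of Theorem 1

The first lemma adapts Lemmas 5 and 8 of Grzesik et al. (2023), from which we take the use of a uniquely colorable graph and of factors excluding wrong edge values. Our version averages over no auxiliary nodes. This will allow us to use the same nodes at several time points.

**Lemma 6.** *Let $W,\tilde W$ be symmetric $Q\times Q$ matrices, where $W$ has distinct rows. For $V\in\{W,\tilde W\}$ let $\Sigma(V)$ be the set of permutations $\sigma$ with $V(\sigma(a),\sigma(b))=W(a,b)$ for all $a,b$. Consider $8Q^2$ reference nodes $(a,k)$, $a\in[Q]$, $0\le k<8Q$, and $N$ further nodes. For every $\varphi:[Q]^N\to\mathbb R$ there is a multilinear polynomial $P$ such that*
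$$
P[V,(z,y)]=\sum_{\sigma\in\Sigma(V)}\mathbf 1\{z_{a,k}=\sigma(a)\text{ for all }a,k\}\;\varphi(\sigma^{-1}y)
$$
*for both choices of $V$, all states $z$ of the reference nodes and all states $y$ of the further nodes.*

*Proof.* Call $a$ the group and $k$ the layer of the node $(a,k)$. For $a\ne b$ choose $c(a,b)\in[Q]$ with $W(a,c(a,b))\ne W(b,c(a,b))$.

Consider the pairs $\{(a,0),(b,0)\}$ and $\{(a,k),(b,k+1)\}$, where $a\ne b$ and $0\le k\le8Q-2$. If the two nodes of every pair have different states, then layer $0$ contains each state once, and induction over the layers gives $z_{a,k}=\sigma(a)$ for a permutation $\sigma$.

To each pair $\{i,j\}=\{(a,k),(b,k')\}$, $k'\in\{k,k+1\}$, assign a witness $w=(c(a,b),k'')$ with $k''\in\{k+2,\dots,k+4Q-1\}$ modulo $8Q$. A node lies in at most $2Q-2$ pairs, so a pair meets at most $4Q-6$ others. Since there are $4Q-2$ choices, we can arrange that intersecting pairs have different witnesses. Form the product of the factors $x_{iw}-x_{jw}$ over all pairs.

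No edge occurs twice in this product. Indeed, the layer of the witness exceeds that of the other endpoint by one of $1,\dots,4Q-1$ modulo $8Q$. Hence an edge determines which of its endpoints is the witness, and a repeated edge would give two intersecting pairs with the same witness.

So far we have used at most $32Q^2$ of the $64Q^2$ edges between two groups, and at most $16Q^2$ of the $32Q^2-4Q$ edges within a group. The matrices $W$ and $\tilde W$ together have at most $Q(Q+1)$ different entries. For each $a\le b$ and each such entry $v\ne W(a,b)$ we can therefore multiply by $x_e-v$, with a new edge $e$ between groups $a$ and $b$ (within the group if $a=b$).

The resulting multilinear polynomial vanishes unless $z_{a,k}=\sigma(a)$ for some $\sigma\in\Sigma(V)$. In that case its value is nonzero and depends neither on $\sigma$ nor on $V$. We normalize this value to one.

For such $z$, a further node $i$ and $a\in[Q]$, the multilinear polynomial
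$$
\prod_{b\ne a}\frac{x_{i,(c(a,b),\,b)}-W(b,c(a,b))}{W(a,c(a,b))-W(b,c(a,b))}
$$
has the value $\mathbf 1\{y_i=\sigma(a)\}$. It uses only edges from $i$ to the reference nodes. Products over $i$ and linear combinations thus represent $\varphi(\sigma^{-1}y)$ by a multilinear polynomial. Multiplying it by the polynomial on the reference nodes gives $P$. ∎

A *row form of degree $d$* is a function of a stochastic $Q\times Q$ matrix $R$ which can be written as
$$
f(R)=\sum_{y\in[Q]^d}c(y)\prod_{i=1}^dR(a_i,y_i)
$$
with real coefficients $c(y)$ and one fixed $a\in[Q]^d$. It is the expectation of a function of $d$ independent transitions from prescribed states. Products of row forms are row forms, and the degrees add. Since the rows of $R$ sum to one, we may also add a constant to a row form, or raise its degree.

**Lemma 7.** *Let $M,\tilde M$ be stochastic $Q\times Q$ matrices. Let $\mathcal R$ be a nonempty set of matrices, each obtained from $M$ or $\tilde M$ by a permutation of the rows and a permutation of the columns. Then there is a row form of degree $32Q^2$ which equals one at some element of $\mathcal R$ and vanishes at all others.*

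*Proof.* A *line* is one of the $2Q$ row or column positions. For each $R\in\mathcal R$ fix one way of obtaining it from $M$ or $\tilde M$. The *origin* of a line $\lambda$ in $R$ is the row or column of $M$ or $\tilde M$ which was moved to $\lambda$. A line has at most $2Q$ possible origins. Its origin determines the multiset of its entries, and the origins of two crossing lines determine their common entry.

We multiply row forms one after another, and denote by $S\subseteq\mathcal R$ the set on which the current product is nonzero. This set will remain nonempty, and we stop when $|S|=1$. Let $c(\lambda)$ be the number of origins of $\lambda$ which occur in $S$. The potential $\Psi=\sum_\lambda c(\lambda)$ is initially at most $4Q^2$ and never increases.

*Elementary steps.* Suppose that an entry $R(e)$ takes $d\le4Q$ values on $S$. Multiply by $R(e)-v$ for all these values $v$ except a least frequent one. This has degree $d-1$, makes the entry constant on $S$, and divides $|S|$ by at least $d$. By concavity of the logarithm, $d-1\le4Q\log d/\log(4Q)$. Since $|\mathcal R|\le2(Q!)^2\le(4Q)^{2Q}$, all elementary steps together have degree at most $8Q^2$.

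*Rounds.* Call a line active if it contains an entry which is not constant on $S$. While $|S|>1$, choose an active line $\lambda$ with the fewest origins. Write $S_0$ and $c_0(\cdot)$ for $S$ and $c(\cdot)$ at this moment, and put $c=c_0(\lambda)$.

Let $e$ be a nonconstant entry of $\lambda$, and let $\lambda_e$ be the other line through it. This line is active, so $c_0(\lambda_e)\ge c$. Call a value $v$ *common* for $e$ if more than $c_0(\lambda_e)/2$ origins of $\lambda_e$ occur among the $R\in S_0$ with $R(e)=v$. At most $c\cdot c_0(\lambda_e)$ pairs consisting of a value of $R(e)$ and an origin of $\lambda_e$ occur in $S_0$, because such a pair is determined by the origins of $\lambda$ and $\lambda_e$. Hence $e$ has fewer than $2c\le4Q$ common values.

The round consists of three stages.

1. Go through the entries $e$ of $\lambda$ which are nonconstant on $S_0$. If $e$ takes only common values on the current set $S$, make it constant by an elementary step. Otherwise multiply by $R(e)-v$ for all common values $v$. Let $E$ be the set of entries treated in the second way.

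2. All entries of $\lambda$ outside $E$ are now constant. Hence the origin of $\lambda$ determines the multiset $\{R(e):e\in E\}$, and at most $c$ such multisets occur. Choose $s\in\mathbb R$ such that $g(R)=\prod_{e\in E}(s-R(e))$ takes different values for different multisets. Multiply by $g(R)-v$ for all but one of the values $v$ of $g$ on $S$.

3. The multiset is now fixed, so each $e\in E$ takes at most $Q$ values. Make these entries constant by elementary steps.

Apart from elementary steps, the round has degree at most $2c|E|+c|E|$. At its end each $e\in E$ has a constant value which is not common. Thus $c(\lambda_e)$ has dropped by at least $c_0(\lambda_e)/2\ge c/2$. The lines $\lambda_e$ are distinct, so $\Psi$ has dropped by at least $c|E|/2$. The degree spent outside elementary steps in all rounds is therefore at most $6\cdot4Q^2=24Q^2$.

Each round makes a line inactive, so the procedure terminates. The total degree is at most $32Q^2$, and it remains to normalize. ∎

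**Lemma 8.** *Let $\mathcal L$ be a finite set of laws of Markov chains on $[Q]^T$, all with positive marginals and with positive products of $\gamma$ consecutive transition matrices. For $\Lambda\in\mathcal L$ let $\rho^t(\Lambda)$, $t\ge2$, be its transition matrices, and let $\rho^1(\Lambda)$ be the matrix all of whose rows equal its initial distribution. Suppose that for each $t$ the set $\{\rho^t(\Lambda):\Lambda\in\mathcal L\}$ is as in Lemma 7. Put $\tau=\min\{T,\gamma+1\}$ and $N=32Q^2\tau$. Then the product measures $\Lambda^{\otimes N}$, $\Lambda\in\mathcal L$, are linearly independent.*

*Proof.* Suppose there is a nontrivial linear relation, and replace $\mathcal L$ by the set of laws with nonzero coefficient. It suffices to find a function of $N$ independent chains whose expectation is nonzero for exactly one $\Lambda\in\mathcal L$.

Put $D=32Q^2$ and $\mathcal L_{T+1}=\mathcal L$. For $t=T,\dots,1$, apply Lemma 7 to $\{\rho^t(\Lambda):\Lambda\in\mathcal L_{t+1}\}$. This gives a row form $f_t$, with starting states $a^t\in[Q]^D$ and coefficients $c_t$, which singles out a matrix $R_t$. Let $\mathcal L_t=\{\Lambda\in\mathcal L_{t+1}:\rho^t(\Lambda)=R_t\}$. Then $\mathcal L_1$ consists of a single law $\Lambda^*$.

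Split the $N$ chains into $\tau$ groups of size $D$, indexed modulo $\tau$. Let $Y_t^s\in[Q]^D$ be the states at time $s$ of the group with index $t$. Define
$$
H_t^\Lambda(y)=\mathbb P_\Lambda\big(Y_t^{t+\tau-1}=a^{t+\tau}\,\big|\,Y_t^t=y\big)\quad\text{if }t+\tau\le T,
$$
and $H_t^\Lambda=1$ otherwise. In the first case $\tau-1=\gamma$, so $H_t^\Lambda$ is always positive. It depends only on the matrices $\rho^s(\Lambda)$ with $s>t$. Consider
$$
\Phi=\prod_{t=2}^T\mathbf 1\{Y_t^{t-1}=a^t\}\ \prod_{t=1}^T\frac{c_t(Y_t^t)}{H_t^{\Lambda^*}(Y_t^t)}.
$$
Independence of the groups and the Markov property give
$$
\mathbb E_\Lambda\Phi=\prod_{t=2}^{\tau}\mathbb P_\Lambda(Y_t^{t-1}=a^t)\ \prod_{t=1}^TF_t(\Lambda),
$$
where
$$
F_t(\Lambda)=\sum_{y\in[Q]^D}c_t(y)\,\frac{H_t^\Lambda(y)}{H_t^{\Lambda^*}(y)}\prod_{i=1}^D\rho^t(\Lambda)(a_i^t,y_i).
$$
The first product is positive. If $\Lambda\in\mathcal L_{t+1}$, then $H_t^\Lambda=H_t^{\Lambda^*}$ and hence $F_t(\Lambda)=f_t(\rho^t(\Lambda))$. In particular $F_t(\Lambda^*)=1$ for all $t$. If $\Lambda\ne\Lambda^*$, let $t$ be the largest index with $\rho^t(\Lambda)\ne R_t$. Then $\Lambda\in\mathcal L_{t+1}$ and $F_t(\Lambda)=0$. ∎

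*Proof of Theorem 1.* Let $\tau$ and $N$ be as in Lemma 8. Take $\tau$ disjoint sets of $8Q^2$ reference nodes, indexed modulo $\tau$, and $N$ further nodes. This makes $40Q^2\tau$ nodes. At time $t$ apply Lemma 6 to $W^t$ and $\tilde W^t$, the reference set with index $t$, and an arbitrary function $\varphi_t$.

For $\sigma=(\sigma_1,\dots,\sigma_T)$ let $\Lambda_\sigma$ be the law of $(\sigma_t^{-1}(Z_1^t))_{t\in[T]}$ under $\vartheta$. Let $w(\sigma)$ be the probability that, for every $t$, each node $(a,k)$ of the reference set with index $t$ is in state $\sigma_t(a)$ at time $t$. Define $\tilde\Lambda_\sigma$ and $\tilde w(\sigma)$ in the same way under $\tilde\vartheta$.

Multiply the $T$ statistics obtained from (2) and take expectations under both parameters. The snapshots are conditionally independent, the further nodes are independent of the reference nodes, and the $\varphi_t$ are arbitrary. Therefore
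$$
\sum_{\sigma\in\prod_t\Sigma(W^t)}w(\sigma)\,\Lambda_\sigma^{\otimes N}=\sum_{\sigma\in\prod_t\Sigma(\tilde W^t)}\tilde w(\sigma)\,\tilde\Lambda_\sigma^{\otimes N}. \tag{3}
$$
We have $w(\mathrm{id})>0$. Indeed, the marginals are positive, and a reference set which is used more than once is used at intervals of length $\gamma+1$, over which all transition probabilities are positive.

Next we check that $\tilde\vartheta$ inherits the positivity assumptions. The right-hand side of (3) is nonzero, so some $\tilde w(\sigma)$ is positive, and hence all $\tilde\pi_q^t$ are positive. Now let $t+\gamma\le T$, and consider the event that all $Q^2$ pairs of states at times $t$ and $t+\gamma$ occur among the $N\ge Q^2$ chains. It has positive mass on the left of (3), and thus on the right. Consequently $\tilde\rho^{t+1}\cdots\tilde\rho^{t+\gamma}$ is positive.

Lemma 8 therefore applies to the set of all laws occurring in (3). Since all weights are nonnegative and $w(\mathrm{id})>0$, it gives $\Lambda_{\mathrm{id}}=\tilde\Lambda_\sigma$ for some $\sigma\in\prod_t\Sigma(\tilde W^t)$. As the marginals are positive, this yields the first two identities in (1). The third follows from $\sigma_t\in\Sigma(\tilde W^t)$ and the choice of $h$. ∎

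### 5.2 Proof of Theorem 2

The construction builds on the classical fact that the invariants of a cyclic group of order $m$ may require degree $m$; see Schmid (1991).

*The Markov chain.* Put $p'=p+2$, so that $p$ and $p'$ are odd and coprime. Partition the states into classes $A=\mathbb Z_{2p}$ and $B=\mathbb Z_{2p'}$ and nonempty classes $C_1,\dots,C_\ell$. We first choose a chain on the classes, with transition matrix $r$, and a time point $T_0$.

- In case (i) let $\ell=2$ and $T_0=T$. From $C_1$ the chain moves to $C_1$ or $A$ with probability $1/2$ each. From $A$ it moves to $B$, and from $B$ to the absorbing class $C_2$. The initial class is uniform.
- In case (ii) let $T_0=\min\{T,\ell+3\}$. The chain runs through the cycle $A,B,C_1,\dots,C_\ell$, except that it stays in $C_1$ with probability $1/2$. It starts in its stationary distribution. Every class leads to $C_1$, and is reached from $C_1$, within $\ell+1$ steps. Hence the $(2\ell+2)$-th power of $r$ is positive.
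- In case (iii) let $\ell=1$ and $T_0=2$. All entries of $r$ equal $1/3$, and the initial class is uniform.

In each case all classes have positive probability at all times, a node moves from $A$ to $B$ at most once up to time $T_0$, and $n<m(T_0-1)$.

Let $\xi$ and $\eta$ be primitive complex roots of unity of orders $2p$ and $2p'$. For $q$ in class $K$ and $l$ in class $L$ put $\rho_{ql}=r(K,L)/|L|$, except that
$$
\rho_{ab}=\frac{r(A,B)}{|B|}\Big(1+\tfrac12\operatorname{Re}(\xi^a\eta^b)\Big),\qquad a\in A,\ b\in B.
$$
The initial state is uniform within its class. The perturbation sums to zero in every row and every column. Hence $\rho$ is stochastic, the classes follow $r$, and each $\pi^t$ is uniform within classes. Assumption b. and the asserted stationarity and positivity properties follow from those of $r$.

*The edge probabilities.* Put $\chi(q)=(-1)^q$ on $A\cup B$ and $\chi(q)=0$ elsewhere. Let $p^t_{qq}$ equal $0.6$ on $A$, $0.7$ on $B$ and $0.8$ elsewhere. For $q\ne l$ let
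$$
p_{ql}^t=\begin{cases}\big(3+\chi(q)+\chi(l)\big)/10,&t\in\{1,T_0\},\\ \big(3+\chi(q)\chi(l)\big)/10,&\text{otherwise.}\end{cases}
$$
This defines $\vartheta$. We obtain $\tilde\vartheta$ by replacing $\chi$ with $-\chi$ at time $T_0$ only. Both parameters satisfy a., since the diagonal entries exceed all other entries.

*The parameters are not equivalent.* Suppose that (1) holds. The diagonal entries force each $\sigma_t$ to preserve $A$ and $B$. The other entries give $\chi\circ\sigma_t=\varepsilon_t\chi$ with signs $\varepsilon_t$, where $\varepsilon_1=1$ and $\varepsilon_{T_0}=-1$.

The largest entries of $\rho$ on $A\times B$ are those with $\xi^a\eta^b=1$, that is, those at $(0,0)$ and $(p,p')$. Both positions satisfy $\chi(a)\chi(b)=1$. By (1), $(\sigma_{t-1}(0),\sigma_t(0))$ is one of them. Thus $\varepsilon_{t-1}\varepsilon_t=1$ for all $t$, which is a contradiction.

*The distributions agree.* Consider transformations $g$ which at each time $t$ shift $A$ by some $x_t\in\mathbb Z_{2p}$, shift $B$ by some $y_t\in\mathbb Z_{2p'}$, and fix the other states, where $x_t$ and $y_t$ have the same parity $e_t\in\{0,1\}$. For $j=0,1$ let $\Gamma_j$ be the set of those with $e_1=0$ and $e_{T_0}=j$.

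Let $z$ denote the trajectories of all nodes, and let $\mathbb P(z)$ be their probability, which is the same under both parameters. Let $\mathcal K(z)$ and $\tilde{\mathcal K}(z)$ be the conditional laws of the observations. By construction, $\mathcal K(gz)=\mathcal K(z)$ for $g\in\Gamma_0$ and $\tilde{\mathcal K}(gz)=\mathcal K(z)$ for $g\in\Gamma_1$. The laws of the observations under $\vartheta$ and $\tilde\vartheta$ are therefore
$$
\sum_z\mathcal K(z)\,\frac1{|\Gamma_j|}\sum_{g\in\Gamma_j}\mathbb P(gz)\qquad\text{for }j=0\text{ and }j=1,\text{ respectively.}
$$
We show that the inner average does not depend on $j$.

Let $n_t$ be the number of nodes which, in $z$, are in $A$ at time $t-1$ and in $B$ at time $t$. Then
$$
\mathbb P(gz)=c(z)\prod_{t=2}^T\Phi_t(\xi^{x_{t-1}}\eta^{y_t}),
$$
where $c(z)$ depends only on the classes visited, and $\Phi_t$ is a Laurent polynomial, depending on $z$, with exponents between $-n_t$ and $n_t$. We may assume $c(z)>0$. Then $n_2+\dots+n_{T_0}\le n<m(T_0-1)$, so $n_s<m$ for some $s\in\{2,\dots,T_0\}$.

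Given the parities, all $x_t$ and $y_t$ are independent and uniform on their parity classes. The mean of $(\xi^{x_{t-1}}\eta^{y_t})^k$ is zero unless both $p$ and $p'$ divide $k$. In that case it equals $(-1)^{(e_{t-1}+e_t)k/m}$. Hence the conditional mean of $\mathbb P(gz)$ has the form $c(z)\prod_t\phi_t(e_{t-1}+e_t)$, with arguments taken modulo two, and $\phi_s$ is constant because $n_s<m$.

Changing $e_t$ for all $t\ge s$ leaves this product unchanged. It also maps the parity sequences of $\Gamma_0$ bijectively onto those of $\Gamma_1$. The two averages thus coincide. ∎

### 5.3 Proof of Theorem 4 and of Remark 4

*Proof of Theorem 4.* In Steps 1 and 2 we fix $t$ and drop it from the notation. Call a $Q$-tuple $I$ of nodes *complete* if its states $z_I$ form a permutation of $[Q]$. Let $\operatorname{sgn}(z_I)$ be the sign of this permutation, and zero if $I$ is not complete.

*Step 1: testing completeness.* There are states $b_1,\dots,b_{Q-1}$ and sets $S_k\subseteq[k-1]$ such that the functions
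$$
q\mapsto\prod_{j\in S_k}W(q,b_j),\qquad k\in[Q],
$$
are linearly independent. To see this, start with $S_1=\emptyset$ and suppose that $k<Q$ functions have been chosen. The columns of $W$ separate the states, so together with the constants they generate the algebra of all functions on $[Q]$. The span of the chosen functions is therefore not closed under multiplication by all columns. Some column $b_k$, multiplied by the $i$-th function for some $i\le k$, lies outside the span, and we set $S_{k+1}=S_i\cup\{k\}$.

For a $(Q-1)$-tuple $B$ of nodes disjoint from $I$, the polynomial
$$
\Delta(I,B)=\det\Big(\prod_{j\in S_k}x_{I_aB_j}\Big)_{a,k\in[Q]}
$$
is multilinear. Its value at $[V,z]$ has the form $\operatorname{sgn}(z_I)\,\delta_V(z_B)$, and $\delta_W(b_1,\dots,b_{Q-1})\ne0$.

Let $I^1,\dots,I^k$ be $Q$-tuples, which may overlap. Take a new $Q$-tuple $J$ and new disjoint $(Q-1)$-tuples $B^{i,1},B^{i,2}$ for $i\in[k]$. The polynomial
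$$
\prod_{i=1}^k\prod_{j=1}^2\Delta(I^i,B^{i,j})\,\Delta(J,B^{i,j})
$$
is multilinear, and in its value every sign and every factor $\delta_V$ occurs to an even power. Use (2) and average over the states of the new nodes, of which there are at most $(2k+1)Q$. We obtain a statistic whose conditional expectation is a constant multiple of $\mathbf 1\{I^1,\dots,I^k\text{ are complete}\}$. The constant depends only on $k$ and on the parameter, and it is positive under $\vartheta$.

*Step 2: recognizing a state.* Put $\lambda_q=\pi_q$ in case (i) and $\lambda_q=W(q,q)$ in case (ii). These numbers are pairwise distinct. For $s\in\mathbb R$ and a node $i$ we construct statistics $U_s$ and $U_s(i)$ such that
$$
\mathbb E\,U_s=K\prod_l(s-\lambda_l),\qquad \mathbb E[U_s(i)\mid Z_i=q]=\frac K{\pi_q}\prod_{l\ne q}(s-\lambda_l), \tag{4}
$$
where $K>0$. The same statistics will satisfy (4) under $\tilde\vartheta$, for states of positive probability, with $\tilde\pi$, $\tilde\lambda$ and a constant $\tilde K$ which vanishes if some $\tilde\pi_l$ does.

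In case (i), let $I$ be a tuple starting with $i$, and obtain $I'$ by replacing its last $j$ nodes with new ones. Write $\Pi=\prod_l\pi_l$, and let $e_j$ be the $j$-th elementary symmetric polynomial. The probability that $I$ and $I'$ are both complete is
$$
(j!)^2(Q-j)!\;\Pi\;e_j(\pi).
$$
For $j<Q$, the conditional probability given $Z_i=q$ is
$$
(j!)^2(Q-1-j)!\;\frac{\Pi}{\pi_q}\;e_j\big((\pi_l)_{l\ne q}\big).
$$
Step 1 with $k=2$ and linear combinations over $j$ give (4). At most $7Q$ nodes are involved.

In case (ii), let $I$ and $I'$ be disjoint tuples, where $I$ starts with $i$. Put $d=\lceil\log_2Q\rceil$, and choose $d$ subsets of $[Q]$ which separate its points. For each subset form the tuple which agrees with $I'$ on that subset and with $I$ elsewhere. If $I$ and $I'$ are complete, such a mixed tuple is complete exactly if the permutation $z_I^{-1}\circ z_{I'}$ preserves the subset. Hence all $d+2$ tuples are complete if and only if $I$ is complete and $z_I=z_{I'}$.

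Multiply the corresponding statistic of Step 1 by $\prod_{a=1}^Q(s-h(X_{I_aI'_a}))/Q!$ to obtain $U_s$, and by $\prod_{a=2}^Q(s-h(X_{I_aI'_a}))/(Q-1)!$ to obtain $U_s(i)$. These edges were not used in Step 1, so (4) follows. At most $(2d+7)Q$ nodes are involved.

In both cases, comparing the polynomials $\mathbb E\,U_s$ under the two parameters shows that $\tilde K=K$ and that $\tilde\lambda$ is a rearrangement of $\lambda$. In particular $\tilde\pi$ is positive. Relabel $\tilde\vartheta$ at this time point so that $\tilde\lambda=\lambda$. Then
$$
G_q(i)=\frac{U_{\lambda_q}(i)}{K\prod_{l\ne q}(\lambda_q-\lambda_l)}
$$
has conditional expectation $\mathbf 1\{Z_i=q\}/\pi_q$ under $\vartheta$ and $\mathbf 1\{Z_i=q\}/\tilde\pi_q$ under $\tilde\vartheta$.

*Step 3: recovering the parameters.* Carry out Step 2 for every $t$. In each product below, build the two statistics from disjoint sets of auxiliary nodes, and let $\bar G$ denote a second copy of $G$. For measurable $A\subseteq\mathcal X$,
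$$
\begin{aligned}
\mathbb E\big[G^t_q(1)\,\bar G^t_q(1)\big]&=1/\pi^t_q,\\
\mathbb E\big[G^t_q(1)\,G^t_l(2)\,\mathbf 1\{X^t_{12}\in A\}\big]&=\mu^t_{ql}(A),\\
\mathbb E\big[G^{t-1}_q(1)\,G^t_l(1)\big]&=\rho^t_{ql}/\pi^t_l.
\end{aligned} \tag{5}
$$
The same formulas hold for the relabeled $\tilde\vartheta$, which therefore equals $\vartheta$. They involve at most $14Q$ nodes in case (i) and $(4d+14)Q$ nodes in case (ii).

*Step 4: the lower bound.* We use a standard moment count; see Dharmawan and Chin (2026) for a detailed study of a related family. Let all rows of $\rho$ equal $\pi=\pi^1$, and take binary edges with $p^t_{ql}=u_qu_l$. Here $0<u_1<\dots<u_Q<1$, and the $\pi_q$ are positive and distinct. These parameters satisfy the conditions of both cases, are pairwise inequivalent, and form an open set of dimension $2Q-1$.

The distribution of the observations depends only on the moments $\sum_q\pi_qu_q^j$, $1\le j\le n-1$. For $n<2Q$ there are at most $2Q-2$ of them, and by invariance of domain the map to these moments is not injective. ∎

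*Proof of the statement in Remark 4.* Fix $t$. The measures $F_q=\sum_l\pi_l\mu_{ql}$ are linearly independent, since $\mu_{qq}$ occurs only in $F_q$. The law $\sum_q\pi_qF_q^{\otimes2}$ of $(X_{12},X_{13})$ thus has rank $Q$. It follows that $\tilde\pi$ is positive and that the $\tilde F_q$ are linearly independent as well.

A mixture of $Q$ threefold product measures, with positive weights and linearly independent factors in each coordinate, determines its weights and factors up to order (Allman et al., 2009, Theorems 8 and 9). Applied to $(X_{12},X_{13},X_{14})$, this gives $\tilde\pi=\pi$ and $\tilde F_q=F_q$ after relabeling.

Choose bounded functions $h_q$ with $\int h_q\,dF_l=\mathbf 1\{q=l\}$. Then (5) holds with $G_q(i)=h_q(X_{ij})/\pi_q$, where $j$ is a single auxiliary node. Each formula involves at most four nodes. ∎
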